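\documentclass[11pt,oneside]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\scp}[2]{\left\langle #1\,,\,#2\right\rangle}
\newcommand{\rmd}{\mathrm d}
\newcommand{\rmi}{\mathrm i}
\newcommand{\p}{\partial}
\DeclareMathOperator{\osc}{osc}

\title{Symplecticity and time-uniform convergence of expected gradients\\ for rough adjoint systems on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

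\begin{document}
\maketitle

\begin{abstract}
We study expected adjoint gradients over long times for rough differential equations on the torus $\T^N$ with smooth coefficients, driven by fractional Brownian motion with Hurst parameter $H\in(\frac13,\frac12]$. We assume H\"ormander's condition and an approximate controllability condition, but no contractivity. We prove that the long-time mean of a smooth cost depends smoothly on the parameters in the drift and the noise. We also prove that the expected gradient computed by a symplectic adjoint method of order $\nu\ge2$ converges uniformly in the time horizon, at every rate below $\min\{2H-\frac12,(\nu+1)H-1\}$. Conversely, for $N\ge3$ and any second-order Runge--Kutta pair that is not symplectic in dimension $N$, we construct an elliptic equation with $H=\frac12$ whose true gradient decays exponentially, while the computed expected gradient grows exponentially along a sequence of horizons, at a rate that does not vanish with the step size. Thus, for $N\ge3$, a second-order pair converges uniformly in time on this class of equations if and only if it is symplectic.
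\end{abstract}

\tableofcontents

\section{Introduction}
Calibrating a random dynamical model requires the gradient of an expected cost with respect to initial conditions and parameters. The usual procedure solves an adjoint equation backwards along each sample path and averages the results \cite{LWCD20,KFLL21}. For ordinary differential equations, the computed adjoint is the exact gradient of the discrete cost precisely when the method is a cotangent lift, and hence symplectic \cite{Hag00,SS16,TSL24}. Hu and Leok \cite{HL26} extended this theory to Rough Differential Equations (RDEs) through their Rough Symplectic Partitioned Runge--Kutta (RSPRK) methods, and observed numerically that these give better gradients than non-symplectic methods. Error analysis on a bounded time interval does not account for such an advantage, since symplectic and non-symplectic methods both converge there.

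We compare the two classes over long times. For a chaotic system, pathwise adjoints grow exponentially with the horizon \cite{EHL04}, so the expected gradient can stay bounded only through cancellation between sample paths. Two questions follow. Does this cancellation take place for rough drivers? Which discretisations preserve it?

For Brownian drivers, the first question belongs to linear response theory and is answered by a spectral gap of the Markov semigroup \cite{HM10}. Time-uniform weak error bounds rest on the same semigroup \cite{Tal90}. Ni \cite{Ni25} has derived adjoint formulas for unstable diffusions with non-degenerate noise, rigorously in discrete time and formally in the continuous and stationary limits. For fractional Brownian motion (fbm) the state is not Markov. For dissipative equations on $\R^N$, Hairer and Pillai \cite{HP13} proved unique ergodicity under H\"ormander's condition and controllability, and Deya, Panloup and Tindel \cite{DPT19} obtained a convergence rate close to $T^{-1/8}$ in the elliptic case. Stationary solutions are approximated for $H>\frac12$ in \cite{CPT14}. These results do not control derivatives of long-time statistics. We know of no earlier linear response theorem, and no time-uniform error bound for gradients, for non-contractive RDEs driven by fbm with $H<\frac12$.

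\paragraph{Main contributions.}
We answer both questions for smooth equations on the torus with $H\in(\frac13,\frac12]$, under H\"ormander's condition and approximate controllability. Theorem \ref{thm:main} establishes linear response of every order. It also shows that expected symplectic adjoints converge uniformly in the horizon, with an arbitrarily small loss from the finite-time rate in \cite{HL26}. Theorem \ref{thm:converse} shows that, in dimension $N\ge3$, \emph{every} non-symplectic second-order Runge--Kutta pair has an exponentially growing bias on some elliptic Brownian equation, however small the step size and however high the order of its symplecticity defect.

The reason is geometric. The mean adjoint acts on one-forms, and a symplectic method maps exact forms to exact forms, on which the dynamics is stable. A non-symplectic method creates a small non-closed component. Such components obey the dual of the mean-field dynamo equation, which can be unstable for $N\ge3$ \cite{Kaz68,KR80,AK98}; see \cite{OE16} for this view of stochastic flows acting on forms. Both theorems concern the bias of the gradient. They do not bound its sampling variance.

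\paragraph{Outline of the paper.}
\begin{itemize}
\item In Section \ref{sec:setting}, we define the equations and methods and state the results.
\item In Section \ref{sec:positive}, we prove time-uniform convergence. We condition on part of the fbm so that the state becomes a Markov chain in a Gaussian environment.
\item In Section \ref{sec:negative}, we construct an unstable equation for each non-symplectic pair, and show that the restriction $N\ge3$ in Theorem \ref{thm:converse} is necessary.
\item In Section \ref{sec:conclusion}, we list open questions. Appendix \ref{app} contains the finite-time estimates.
\end{itemize}

\section{Rough adjoint systems over long times}\label{sec:setting}
We use rough path theory as presented in \cite{FV10,FH20}. The letters $c,c'$ denote positive constants that may change from line to line. They never depend on the horizon or the step size.

\subsection{The continuous system}
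Let $\T^N=\R^N/2\pi\mathbb Z^N$, let $\Theta\subset\R^d$ be a closed ball of parameters, and let $f,\sigma_1,\dots,\sigma_K\in C^\infty(\T^N\times\R^d,\R^N)$. Let $Z$ be a two-sided $K$-dimensional fbm with Hurst parameter $H\in(\frac13,\frac12]$, and let $\mathbf Z$ be its canonical geometric lift. For a cost $C\in C^\infty(\T^N)$, the rough adjoint system is
\begin{align}\label{eq:system}
\begin{aligned}
dq_t&=f(q_t;\theta)\,dt+\textstyle\sum_i\sigma_i(q_t;\theta)\,d\mathbf Z^i_t\,,& q_0&=x\,,\\
dp_t&=-Df(q_t;\theta)^\top p_t\,dt-\textstyle\sum_iD\sigma_i(q_t;\theta)^\top p_t\,d\mathbf Z^i_t\,,& p_T&=\rmd C(q_T)\,.
\end{aligned}
\end{align}
The expected cost is $J_T(x,\theta):=\E\,C(q_T)$. Lemma \ref{lem:finite} allows differentiation under the expectation, so $\E p_0=\p_xJ_T$. We write $\phi^z_t(x)$ for the state obtained when $\mathbf Z$ is replaced by a control $z$ of class $W^{1,2}$.

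\begin{assumption}\label{ass}
The following hold for each $\theta\in\Theta$.
\begin{itemize}
\item[(A1)] The smallest family of vector fields that contains $\sigma_1,\dots,\sigma_K$ and is closed under Lie brackets with $f,\sigma_1,\dots,\sigma_K$ spans $\R^N$ at every point.
\item[(A2)] There is $t_*>0$ such that $\inf_{z,z'}\operatorname{dist}\big(\phi^z_{t_*}(x),\phi^{z'}_{t_*}(y)\big)=0$ for all $x,y\in\T^N$.
\end{itemize}
\end{assumption}
By the Chow--Rashevskii theorem, both conditions hold for every drift if the $\sigma_i$ alone are bracket generating. In particular they hold in the elliptic case, where the $\sigma_i$ span $\R^N$ at every point.

\subsection{Discretisation}
Throughout, step sizes satisfy $1/h\in\mathbb N$ and horizons satisfy $T\in h\mathbb N$. The value $h=0$ refers to the exact solution, with any $T\ge0$. For $\zeta\in\R^{1+K}$ put $V_\zeta=\zeta^0f+\sum_i\zeta^i\sigma_i$. We consider one-step methods
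\begin{align*}
q^h_{n+1}=\Psi(q^h_n,\theta,\zeta_n)\,,\qquad q_0^h=x\,,\qquad\zeta_n=(h,Z_{(n+1)h}-Z_{nh})\,.
\end{align*}
We call $\Psi$ \emph{admissible of order $\nu$} if it has the following two properties.
\begin{itemize}
\item $\Psi-q$ is smooth and periodic in $q$, and each of its derivatives grows at most polynomially in $\zeta$, uniformly on $\T^N\times\Theta$.
\item $\Psi$ and the time-one flow of $V_\zeta$ have the same Taylor polynomial of degree $\nu$ at $\zeta=0$.
\end{itemize}
Put $J^h_T(x,\theta):=\E\,C(q^h_{T/h})$. The symplectic adjoint of $\Psi$ is its cotangent lift $p^h_n=(\p_q\Psi)^\top p^h_{n+1}$, and it satisfies $\E p_0^h=\p_xJ^h_T$. Appending $\theta$ to the state gives $\p_\theta J^h_T$ in the same way \cite{HL26}.

To include non-symplectic adjoints, we define a \emph{Runge--Kutta pair} by real coefficients $(a_{ij},b_i)$ and $(\beta_{ij},\hat b_i)$. For a vector field $V$ it determines a map $\Psi_V$ and a matrix field $M_V$ through
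\begin{align}\label{eq:pair}
\begin{aligned}
Q_i&=q+\textstyle\sum_ja_{ij}V(Q_j)\,,&\Psi_V(q)&=q+\textstyle\sum_ib_iV(Q_i)\,,\\
P_i&=p+\textstyle\sum_j\beta_{ij}DV(Q_j)^\top P_j\,,\qquad&M_V(q)p&=p+\textstyle\sum_i\hat b_iDV(Q_i)^\top P_i\,.
\end{aligned}
\end{align}
With $V_n=V_{\zeta_n}$, the method for \eqref{eq:system} is
\begin{align}\label{eq:scheme}
q^h_{n+1}=\Psi_{V_n}(q^h_n)\,,\qquad p^h_n=M_{V_n}(q^h_n)\,p^h_{n+1}\,,\qquad p^h_{T/h}=\rmd C(q^h_{T/h})\,.
\end{align}
Gaussian increments are unbounded, so implicit stages need a truncation. If either tableau is implicit, we first replace $V$ by $\chi(\|V\|^2_{W^{N+1,2}})V$. Here $\chi:\R\to[0,1]$ is a fixed smooth function equal to one near zero, with support so small that both stage systems are contractions with constant $\frac12$. Explicit pairs are not modified.

The pair is \emph{second-order} if its order is at least two, that is,
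\begin{align*}
\textstyle\sum_ib_i=\sum_i\hat b_i=1\,,\qquad\sum_{i,j}b_ia_{ij}=\sum_{i,j}\hat b_ia_{ij}=\sum_{i,j}\hat b_i\beta_{ij}=\frac12\,.
\end{align*}
The forward method is then admissible, with $\nu\ge2$ equal to its classical order, and $M_V-(D\Psi_V)^\top$ is of third order in $V$. The pair is \emph{symplectic in dimension $N$} if $M_V=(D\Psi_V)^\top$ for every smooth $V$ on $\T^N$. Equivalently, each step preserves the Liouville form $p\,\rmd q$. The RSPRK conditions $\hat b_i=b_i$ and $b_i\beta_{ij}=b_ja_{ji}$ imply this in every dimension \cite{SS16,HL26}.

\begin{remark}
Stages of zero weight are allowed, so \eqref{eq:pair} covers adjoint solvers that use stored or interpolated states. For example, apply Heun's method in both directions, and evaluate the backward step at $q_{n+1}$ and $q_n$. The leading term of $M_V^\top-D\Psi_V$ is $\frac14D^2V(DV\,V,\cdot)$, so this pair is not symplectic in any dimension.
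\end{remark}

\subsection{Main results}
For a method of order $\nu\ge2$, define
\begin{align*}
r_0:=\min\{2H-\tfrac12,\ (\nu+1)H-1\}\,,\qquad r_*:=\begin{cases}r_0&\text{if }H<\frac12\,,\\1&\text{if }H=\frac12\,.\end{cases}
\end{align*}

\begin{theorem}[Linear response and time-uniform convergence]\label{thm:main}
Let $H\in(\frac13,\frac12]$, let Assumption \ref{ass} hold, let $C\in C^\infty(\T^N)$, and let $\Psi$ be admissible of order $\nu\ge2$. For every $k\in\mathbb N$ and $r<r_*$ there are $h_0,c,c'>0$ with the following properties. For $0\le h\le h_0$ there is $J^h_\infty\in C^k(\Theta)$, independent of $x$, such that for all $T$
\begin{align}\label{eq:main1}
\|J^h_T-J^h_\infty\|_{C^k(\T^N\times\Theta)}\le c\exp(-c'T^{2H})\,.
\end{align}
Moreover, for $0<h\le h_0$,
\begin{align}\label{eq:main2}
\sup_{T\in h\mathbb N\cup\{\infty\}}\|J^h_T-J_T\|_{C^k(\T^N\times\Theta)}\le c\,h^r\,.
\end{align}
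In particular, $J_\infty:=J^0_\infty$ belongs to $C^\infty(\Theta)$, and the expected symplectic adjoint gradients in $x$ and $\theta$ have error $\mc O(h^r)$ uniformly in $T$.
\end{theorem}
The power $T^{2H}$ cannot be improved: for $dq=dZ$ and $C=\cos$ one has $J_T=e^{-T^{2H}/2}\cos x$.

\begin{theorem}[Instability of non-symplectic adjoints]\label{thm:converse}
Let $N\ge3$ and $H=\frac12$, and fix a second-order Runge--Kutta pair that is not symplectic in dimension $N$. There are an elliptic system \eqref{eq:system} with trigonometric polynomial coefficients, constants $\gamma,h_0>0$, and a residual set of costs $C\in C^\infty(\T^N)$ for which \eqref{eq:scheme} satisfies
\begin{align*}
\limsup_{T\to\infty}\frac1T\log\sup_x|\E p^h_0|\ge\gamma\qquad\text{for every step size }0<h\le h_0\,.
\end{align*}
The true gradient satisfies $\sup_x|\p_xJ_T|\le ce^{-c'T}$.
\end{theorem}

The two theorems together give the following characterisation.

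\begin{corollary}
Let $N\ge3$. A second-order Runge--Kutta pair is symplectic in dimension $N$ if and only if
\begin{align*}
\lim_{h\to0}\ \sup_{T,x,\theta}|\E p^h_0-\p_xJ_T|=0
\end{align*}
for every $H\in(\frac13,\frac12]$, every system on $\T^N$ satisfying Assumption \ref{ass}, and every smooth cost.
\end{corollary}

\section{Time-uniform convergence of symplectic adjoints}\label{sec:positive}
We show first that the derivatives of $J^h_T$ and its error grow at most polynomially in $T$. We then show that $J^h_T$ converges faster than any power of $T$ in the supremum norm. Interpolation between these estimates gives Theorem \ref{thm:main}.

For each block length $\tau\in\mathbb N$, fix smooth paths $e_1,e_2,\ldots:\R\to\R^K$ with $e_l(0)=0$, whose derivatives are supported in $(0,\tau)$ and span a dense subspace of $L^2([0,\tau],\R^K)$. For $w\in\R^m$ write $w\cdot e=\sum_{l\le m}w_le_l$. Let
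\begin{align*}
F^h_t(x,\theta,w)\,,\qquad 0\le t\le\tau\,,
\end{align*}
be the state at time $t$, lifted to $\R^N$, when the driver is $Z+w\cdot e$. If $w$ is omitted, it equals zero. By Lemma \ref{lem:finite}, the derivatives of $F^h_t$ have moments of all orders, uniformly in $h$, and converge to those of $F^0_t$.

\subsection{A conditional Markov structure}
Given $n,L\in\mathbb N$, consider the blocks $I_j=[t_j,t_j+\tau]$, where $t_j=(j-1)L\tau$ and $1\le j\le n$. Put $e_{j,l}(t)=e_l(t-t_j)$.

\begin{lemma}\label{lem:split}
Fix $\tau$ and $m$. There is $c_0\in(0,1]$ such that, whenever $0<\eta\le c_0(1+L^{-2H}n^{1-2H})^{-1/2}$, the fbm can be realised as
\begin{align}\label{eq:split}
Z=R+\eta\sum_{j\le n}\sum_{l\le m}g_{j,l}\,e_{j,l}\,,
\end{align}
where $R$ is a centred Gaussian process and the $g_{j,l}$ are independent standard normal variables, independent of $R$. If each $X_j\ge0$ is a function of the increments of $R$ in $I_j$, then
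\begin{align}\label{eq:decouple}
\E\prod_jX_j\le\prod_j\|X_j\|_{L^4}\,.
\end{align}
\end{lemma}
\begin{proof}
For a compactly supported step function $\varphi$, put
\begin{align*}
\|\varphi\|^2:=\operatorname{Var}\int\varphi\cdot dZ=c_H\int|\hat\varphi(\xi)|^2|\xi|^{1-2H}d\xi\,.
\end{align*}
If $H=\frac12$, this norm and its dual are $L^2$ norms. If $H<\frac12$, their squares are constant multiples of
\begin{align}\label{eq:norms}
\iint\frac{|\varphi(s)-\varphi(t)|^2}{|s-t|^{2-2H}}\,ds\,dt\qquad\text{and}\qquad\iint\frac{\psi(s)\cdot\psi(t)}{|s-t|^{2H}}\,ds\,dt\,.
\end{align}
Consider the Gram matrix of the $\dot e_{j,l}$ for the dual norm. Its entries between distinct blocks $j,j'$ are $\mc O((L|j-j'|)^{-2H})$, and they vanish if $H=\frac12$. By the Schur test, its norm is at most $c(1+L^{-2H}n^{1-2H})$. By duality, if $c_0$ is small, then
\begin{align*}
\|\varphi\|_R^2:=\|\varphi\|^2-\eta^2\sum_{j,l}\Big(\int\varphi\cdot\dot e_{j,l}\,dt\Big)^2\ge\tfrac12\|\varphi\|^2\,.
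\end{align*}
Let $R$ be centred Gaussian with $R_0=0$ and $\operatorname{Var}\int\varphi\cdot dR=\|\varphi\|_R^2$. Then \eqref{eq:split} is an fbm.

Now let $\varphi_j$ be supported in $I_j$. For almost every $(s,t)$, at most two of the differences $\varphi_j(s)-\varphi_j(t)$ are non-zero. By \eqref{eq:norms}, or by orthogonality when $H=\frac12$,
\begin{align*}
\Big\|\sum_j\varphi_j\Big\|_R^2\le\Big\|\sum_j\varphi_j\Big\|^2\le2\sum_j\|\varphi_j\|^2\le4\sum_j\|\varphi_j\|_R^2\,.
\end{align*}
We apply the Gaussian H\"older inequality \cite[Thm.~1(i)]{CDP15}; see \cite{KLS82} for an earlier form. It states that if the covariance of centred jointly Gaussian vectors $\xi_1,\dots,\xi_n$ is at most $\rho$ times its block diagonal part, then $\E\prod_ju_j(\xi_j)\le\prod_j\|u_j(\xi_j)\|_{L^\rho}$ for all measurable $u_j\ge0$. This proves \eqref{eq:decouple} for functions of finitely many increments. The general case follows from martingale convergence and Fatou's lemma.
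\end{proof}

On $I_j$, the rough path $\mathbf Z$ is the translate of the canonical lift of $R$ by a smooth path determined by $g_j=(g_{j,l})_l$. Conditionally on $R$, the solution maps of the blocks are therefore independent, and the solution maps outside the blocks are deterministic. Let $F_j$ be the analogue of $F^h_\tau$ on $I_j$. Its unconditional law is that of $F^h_\tau$, and $\p_{g_j}F_j=\eta\,\p_wF_j$.

\subsection{Polynomial bounds}
In this subsection $\tau=1$. At $w=0$, define
\begin{align}\label{eq:Pi}
A=\p_xF^h_1\,,\quad G=\p_wF^h_1\,,\quad\Pi=(I+mGG^\top)^{-1}\,,\quad\Gamma=mG^\top\Pi A\,,\qquad\text{so that}\quad A=\Pi A+G\Gamma\,.
\end{align}
The part $G\Gamma$ of a variation of the state can be produced by varying the noise. This regularised splitting is due to Hairer and Mattingly \cite{HM06}. The next lemma, which follows the rough path proof of H\"ormander's theorem \cite{HP13,FH20}, shows that the remainder $\Pi A$ is small.

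\begin{lemma}\label{lem:small}
Assume (A1). For all $s<\infty$ and $\delta>0$, there are $m$ and $h_0>0$ such that $\|\sup_{x,\theta}|\Pi|\|_{L^s}\le\delta$ for $0\le h\le h_0$.
\end{lemma}
\begin{proof}
First let $h=0$. Almost every path of $Z$ is truly rough \cite{FS13,HP13}. For such a path, an identity $\int_0^tY_0\,ds+\sum_i\int_0^tY_i\,d\mathbf Z^i=0$ for all $t\in[0,1]$, with controlled integrands, forces every $Y_i$ to vanish \cite[Ch.~6]{FH20}. Fix such a path and any $(x,\theta)$.

Suppose that a covector $p_1$ annihilates $\p_{w_l}F^0_1$ for every $l$, and let $p_t$ solve the adjoint equation with terminal value $p_1$. The adjoint sensitivity formula gives
\begin{align*}
0=\scp{p_1}{\p_{w_l}F^0_1}=\sum_i\int_0^1\scp{p_t}{\sigma_i(q_t)}\dot e^{\,i}_l(t)\,dt\qquad\text{for all }l\,.
\end{align*}
Hence $\scp{p_t}{\sigma_i(q_t)}\equiv0$. For any smooth vector field $U$,
\begin{align*}
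d\scp{p_t}{U(q_t)}=\scp{p_t}{[f,U](q_t)}dt+\sum_i\scp{p_t}{[\sigma_i,U](q_t)}d\mathbf Z^i_t\,.
\end{align*}
By induction, $p_t$ annihilates every field in (A1), so $p_1=0$.

Thus $GG^\top$ is positive definite at $(x,\theta)$ for large $m$. It increases with $m$ and is continuous in $(x,\theta)$. By compactness, its least eigenvalue has a positive lower bound on $\T^N\times\Theta$ that is independent of all large $m$. Therefore $\sup|\Pi|\to0$ almost surely as $m\to\infty$. Since $|\Pi|\le1$, we can fix $m$ so that the $L^s$ norm is at most $\delta/2$. For this $m$, Lemma \ref{lem:finite} shows that $G$ converges uniformly, in probability, as $h\to0$. The claim follows.
\end{proof}

\begin{proposition}\label{prop:poly}
Assume (A1). For every $k\ge1$ and $r<r_*$, there are $h_0,c>0$ such that, for $0\le h\le h_0$ and all $T$,
\begin{align*}
\|J^h_T\|_{C^k(\T^N\times\Theta)}\le c(1+T)^c\,,\qquad\|J^h_T-J_T\|_{C^0(\T^N\times\Theta)}\le c(1+T)^ch^r\,.
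\end{align*}
\end{proposition}
\begin{proof}
Put $s=2k(k+2)$. The moments of $A$ do not depend on $m$. By Lemma \ref{lem:small} and H\"older's inequality, we can choose $m$ and $h_0$ so that
\begin{align}\label{eq:choice}
\big\|\sup_{x,\theta}|\Pi|(1+|A|)^k\big\|_{L^{4s}}\le1\qquad\text{for }0\le h\le h_0\,.
\end{align}
Apply Lemma \ref{lem:split} with $L=1$, $n=\lceil T\rceil$ and $\eta=c_0(2n)^{-1/2}$. Stop the last block at time $T$, and use $\Pi=I$ and $\Gamma=0$ on that block. Define $\mc P_ju(x)=\E[u(F_j(x,\theta))\mid R]$. Conditional independence gives
\begin{align*}
J^h_T=\E[\mc P_1\cdots\mc P_nC]\,.
\end{align*}

\emph{Step 1: one block.} Let $1\le i\le k$, and let $v_1,\dots,v_i$ be unit vectors. The only term of $D^i(u\circ F_j)(v_1,\dots,v_i)$ that contains $D^iu$ is $D^iu(F_j)(Av_1,\dots,Av_i)$. By \eqref{eq:Pi}, it equals
\begin{align*}
D^iu(F_j)(Av_1,\dots,Av_{i-1},\Pi Av_i)+\sum_l(\Gamma v_i)_l\,\big[\p_{w_l}\big(D^{i-1}u(F_j)\big)\big](Av_1,\dots,Av_{i-1})\,.
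\end{align*}
We remove $\p_{w_l}$ by Gaussian integration by parts,
\begin{align}\label{eq:ibp}
\E[U\,\p_{w_l}U'\mid R]=\E[(\eta^{-1}g_{j,l}U-\p_{w_l}U)\,U'\mid R]\,,
\end{align}
which is justified for almost every $R$ by Lemma \ref{lem:finite} and Fubini's theorem. This gives
\begin{align}\label{eq:LY}
\|D^i\mc P_ju\|_{C^0}\le X_j\|D^iu\|_{C^0}+\eta^{-1}Y_j\|u\|_{C^{i-1}}\,,\qquad X_j:=\E\big[\sup_{x,\theta}|\Pi|(1+|A|)^k\,\big|\,R\big]\,.
\end{align}
Here $Y_j\ge1$ is the conditional expectation of a fixed polynomial in $|g_j|$ and the $C^{k+1}$ norm of $F_j-x$ in $(x,\theta,w)$. Each moment of $Y_j$ is thus bounded uniformly in $j,n,h$. After enlarging $Y_j$, the chain rule also gives
\begin{align}\label{eq:dtheta}
\|(\p_\theta^\alpha\mc P_j)u\|_{C^i}\le Y_j\|u\|_{C^{i+|\alpha|}}\qquad\text{for }i+|\alpha|\le k\,.
\end{align}

\emph{Step 2: many blocks.} Let $X_*$ be the largest product of consecutive $X_j$, including the empty product, and let $Y_*=\max_jY_j$. By \eqref{eq:choice} and Jensen's inequality, $\|X_j\|_{L^{4s}}\le1$ for $j<n$, while $\|X_n\|_{L^{4s}}\le c$. By \eqref{eq:decouple}, every such product has $s$-th moment at most $c$. Hence $\E X_*^s\le cn^2$. Also $\E Y_*^s\le cn$. The Cauchy--Schwarz inequality shows that $\Lambda:=3n\eta^{-1}X_*Y_*$ satisfies
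\begin{align*}
\E\Lambda^{k(k+2)}\le cn^c\,.
\end{align*}
Let $K_i$ be the largest norm on $C^i$ of a product of consecutive $\mc P_j$, again including the empty product. Then $K_0=1$, and iterating \eqref{eq:LY} gives
\begin{align*}
K_i\le K_{i-1}+X_*+n\eta^{-1}X_*Y_*K_{i-1}\le\Lambda K_{i-1}\,.
\end{align*}
Thus $K_i\le\Lambda^i$. A $\theta$-derivative of $\mc P_1\cdots\mc P_n$ of order at most $k$ is a sum of at most $n^k$ products. Each product has at most $k$ differentiated factors and at most $k+1$ runs of undifferentiated factors. By \eqref{eq:dtheta},
\begin{align*}
\|\mc P_1\cdots\mc P_nC\|_{C^k(\T^N\times\Theta)}\le c\,n^kY_*^k\Lambda^{k(k+1)}\le c\Lambda^{k(k+2)}\,.
\end{align*}
Taking expectations proves the first bound.

\emph{Step 3: the error.} Indicate the step size by a superscript, and write
\begin{align*}
\mc P^h_1\cdots\mc P^h_n-\mc P^0_1\cdots\mc P^0_n=\sum_j\mc P^h_1\cdots\mc P^h_{j-1}(\mc P^h_j-\mc P^0_j)\mc P^0_{j+1}\cdots\mc P^0_n\,.
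\end{align*}
Applied to $C$, the $j$-th term has supremum norm at most $c\Lambda\,\E[\sup|F^h_j-F^0_j|\mid R]$, where $\Lambda$ is formed with $h=0$. The Cauchy--Schwarz inequality and Lemma \ref{lem:finite} give the second bound for $r<r_0$.

If $H=\frac12$, the scheme and the equation are Markov. Taylor expansion in $\zeta$, in which odd moments of the Brownian increment vanish, shows that their transition operators over one step differ on $u$ by at most $ch^2\|u\|_{C^4}$. Telescoping over single steps, and using the first bound with $h=0$ and $k=4$, gives an error of at most $c(1+T)^ch$.
\end{proof}

\subsection{Loss of memory}
We derive a Doeblin condition from controllability, as is done for Markov systems in \cite{Shi17}. To keep $\eta$ independent of $T$, we use only a sparse set of blocks.

\begin{proposition}\label{prop:forget}
Under Assumption \ref{ass}, there are $h_0,c,c'>0$ such that
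\begin{align*}
|J^h_{T'}(y,\theta)-J^h_T(x,\theta)|\le c\exp(-c'T^{2H})
\end{align*}
for all $0\le h\le h_0$, $T'\ge T$, $x,y\in\T^N$ and $\theta\in\Theta$.
\end{proposition}
\begin{proof}
By compactness, it suffices to treat $\theta$ near a fixed $\theta_0$. Condition (A2) remains true when $t_*$ is increased, so we take $t_*\in\mathbb N$ and $\tau=t_*+1$.

\emph{Step 1: exact meeting at $\theta_0$.} Call a control \emph{regular at $x$} if the end-point map from $x$ has surjective differential at that control. The proof of Lemma \ref{lem:small} gives a geometric rough path on $[0,1]$ for which $G$ is onto at every $x$. By continuity of rough flows and their derivatives \cite[Ch.~11]{FV10}, a close smooth approximation $z_*$ is regular at every $x$. By the implicit function theorem and compactness, any two sufficiently close points are steered to a common point by regular controls near $z_*$.

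Precede these by the controls in (A2). For any $x,y$ we obtain controls $z,z'$, regular at $x$ and $y$ respectively, with $\phi^z_\tau(x)=\phi^{z'}_\tau(y)$. The span of the $e_l$ is dense among controls starting at zero. Another use of the implicit function theorem therefore allows us to take $z,z'$ in the span of $e_1,\dots,e_m$, with both differentials onto on that span. This property is open in $(x,y)$, so one $m$ serves all pairs. Put $F_*(x,w)=\phi_\tau^{w\cdot e}(x)$.

Near a point where a map is a submersion, it pushes Lebesgue measure to a measure that dominates a multiple of Lebesgue measure on a ball around the image point. The ball and the multiple can be kept fixed under small $C^1$ perturbations, as one sees by completing the map to a local diffeomorphism. Compactness of $\T^N\times\T^N$ now gives a closed ball $\mc W\subset\R^m$ centred at zero and $\delta>0$ with the following property. If
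\begin{align}\label{eq:close}
\|F-F_*\|_{C^1(\T^N\times\mc W)}<\delta\,,
\end{align}
then, for all $x,y$, the images on $\T^N$ of Lebesgue measure on $\mc W$ under $F(x,\cdot)$ and $F(y,\cdot)$ have a common part of mass at least $\delta$.

\emph{Step 2: one block.} The zero rough path lies in the support of $\mathbf Z$ \cite[Ch.~15]{FV10}. Hence $F^0_\tau(\cdot,\theta_0,\cdot)$ is within $\delta/2$ of $F_*$ with positive probability. By Lemma \ref{lem:finite}, there is $\pi_0>0$ such that $F^h_\tau(\cdot,\theta,\cdot)$ satisfies \eqref{eq:close} with probability at least $2\pi_0$, for all $(h,\theta)$ near $(0,\theta_0)$.

We may assume $T\ge\tau$. Put $n=\lfloor(T/\tau)^{2H}\rfloor$ and $L=\lfloor(T/\tau)^{1-2H}\rfloor$. The blocks lie in $[0,T]$ and $L^{-2H}n^{1-2H}\le2$, so Lemma \ref{lem:split} applies with $\eta=c_0/2$. Let $\Delta_j\in[0,1]$ be the supremum over $x,y$ of the total variation distance between the laws of $F_j(x,\theta)$ and $F_j(y,\theta)$ given $R$. It is a function of the increments of $R$ in $I_j$.

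The conditional law of $F_j(x,\theta)$ is the law of $F_j(x,\theta,\eta(g'-g_j))$, where $F_j$ and $g_j$ are frozen and $g'$ is a new standard normal vector. Choose $\rho$ with $\mathbb P(|g_j|>\rho)\le\pi_0$. When $|g_j|\le\rho$, the density of $\eta(g'-g_j)$ has a fixed positive lower bound on $\mc W$. So $\Delta_j\le1-c'$ with probability at least $\pi_0$. After decreasing $c'$, we have $\|\Delta_j\|_{L^4}\le e^{-c'}$.

\emph{Step 3: conclusion.} Conditionally on $R$, the oscillation of $x\mapsto\E[C(q_T)\mid R]$ is at most $\osc(C)\prod_j\Delta_j$. Since $Z$ has stationary increments, $J^h_{T'}(y,\theta)$ is the expected cost at time $T$ of the solution started from $y$ at time $T-T'\le0$. The position of this solution at time zero is a function of $R$. By \eqref{eq:decouple},
\begin{equation*}
|J^h_{T'}(y,\theta)-J^h_T(x,\theta)|\le\osc(C)\,\E\prod_j\Delta_j\le\osc(C)\,e^{-c'n}\,.\qedhere
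\end{equation*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We use the interpolation inequality $\|u\|_{C^k}\le c\|u\|_{C^0}^{1-k/k'}\|u\|_{C^{k'}}^{k/k'}$ on $\T^N\times\Theta$. For $T\le T'\le T+1$, take $k'=2k$ and apply Propositions \ref{prop:poly} and \ref{prop:forget}. This gives
\begin{align*}
\|J^h_{T'}-J^h_T\|_{C^k}\le c(1+T)^c\exp(-c'T^{2H})\,.
\end{align*}
Summing over unit intervals shows that $J^h_T$ converges in $C^k$, and proves \eqref{eq:main1} with a smaller $c'$. The limit is independent of $x$ by Proposition \ref{prop:forget}.

Next, let $r<r_1<r_2<r_*$, with $r_1>0$, and put $T_0=\lceil(\log h)^2\rceil$. For $T\le T_0$, Proposition \ref{prop:poly} gives
\begin{align*}
\|J^h_T-J_T\|_{C^0}\le c(1+T_0)^ch^{r_2}\le ch^{r_1}\,.
\end{align*}
For $T>T_0$, compare both costs with their values at $T_0$. By Proposition \ref{prop:forget}, this adds at most $c\exp(-c'|\log h|^{4H})$, which is $\mc O(h)$ because $4H>1$. By \eqref{eq:main1}, the norms $\|J^h_T\|_{C^{k'}}$ are bounded uniformly in $T$ and in small $h\ge0$, for each $k'$. Interpolating with $k'$ so large that $r_1(1-k/k')\ge r$ proves \eqref{eq:main2}.\qed

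\section{Non-symplectic adjoints}\label{sec:negative}
In this section $H=\frac12$ and the pair \eqref{eq:pair} is second-order. We identify complex one-forms with maps $\omega:\T^N\to\mathbb C^N$. Dot products are bilinear.

\subsection{The mean adjoint operator}
With $V$ the random field of one step, define
\begin{align*}
\mc M\omega(x)=\E\big[M_V(x)\,\omega(\Psi_V(x))\big]\,,\qquad\mc T_{h,\theta}=\mc M^{1/h}\,.
\end{align*}
The increments are independent, so $\E p_0^h=\mc M^{T/h}\rmd C$. We have $\mc T_{h,\theta}\omega=\E[B^h_1\,\omega(F^h_1)]$, where
\begin{align}\label{eq:B}
B^h_{nh}=M_{V_0}(q^h_0)\cdots M_{V_{n-1}}(q^h_{n-1})\,.
\end{align}
For $h=0$ we use $B^0_t=(\p_xF^0_t)^\top$, so that $\mc T_{0,\theta}$ is the mean pull-back by the time-one flow. The next lemma is a spectral stability statement in the spirit of \cite{KL99}.

\begin{lemma}\label{lem:stable}
Assume (A1). For every $\delta>0$, there are $c_\delta,h_0>0$ such that
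\begin{align}\label{eq:LY2}
\|\mc T_{h,\theta}\omega\|_{C^1}\le\delta\|\omega\|_{C^1}+c_\delta\|\omega\|_{C^0}\qquad\text{for }0\le h\le h_0\,,\ \theta\in\Theta\,.
\end{align}
For $\theta_0\in\Theta$, the operator $\mc T=\mc T_{0,\theta_0}$ is compact on $C^1$, and $\mc T_{h,\theta}^2\to\mc T^2$ in operator norm on $C^1$ as $(h,\theta)\to(0,\theta_0)$.
\end{lemma}
\begin{proof}
Differentiate $B^h_1\omega(F^h_1)$ in $x$. In the term containing $D\omega$, insert \eqref{eq:Pi} and apply \eqref{eq:ibp} with a single block. The remaining coefficient of $\|D\omega\|_{C^0}$ is $\E\sup|B^h_1||\Pi||A|$. By Lemmas \ref{lem:small} and \ref{lem:finite}, it can be made smaller than $\delta$. This proves \eqref{eq:LY2}. For $h=0$ the inequality holds for every $\delta$, so the Arzel\`a--Ascoli theorem shows that $\mc T$ is compact.

Put $\mc E=\mc T_{h,\theta}-\mc T$. By Lemma \ref{lem:finite}, $\mc E$ is uniformly bounded on $C^1$, and it tends to zero as an operator from $C^1$ to $C^0$ and from $C^2$ to $C^1$. It therefore tends to zero strongly on $C^1$. Write $\mc T_{h,\theta}^2-\mc T^2=\mc T_{h,\theta}\mc E+\mc E\mc T$. The first term tends to zero in norm by \eqref{eq:LY2}, and the second does so because $\mc T$ is compact.
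\end{proof}

Zeldovich's anti-dynamo argument \cite[Ch.~V]{AK98} now shows that Theorem \ref{thm:converse} fails in lower dimensions.

\begin{proposition}
Let $N\le2$ and $H=\frac12$, fix $\theta$, and assume (A1). For every second-order pair and every $\gamma>0$, there is $h_0>0$ such that $\sup_x|\E p^h_0|\le ce^{\gamma T}$ for all $h\le h_0$ and all $T$.
\end{proposition}
\begin{proof}
Suppose that $\mc T\omega=\mu\omega$ with $|\mu|>1$. Diffeomorphisms preserve the $L^1$ norm of top-degree forms, so $\rmd\omega=0$. The flow is isotopic to the identity, so $\mc T$ preserves the periods of closed forms. Thus $\omega=\rmd u$. Averaging $u$ along the flow does not increase its oscillation, so $\omega=0$. Hence $\mc T$ has spectral radius at most one, and $\|\mc T^{2n}\|<e^{2\gamma n}$ for some $n$. By Lemma \ref{lem:stable}, this inequality also holds for $\mc T_{h,\theta}$ when $h$ is small. Iterate it, and bound the remaining time interval by Lemma \ref{lem:finite}.
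\end{proof}

\subsection{The symplecticity defect}
From now on $N\ge3$, and the pair is not symplectic in dimension $N$. A \emph{Fourier noise} is a finite, possibly empty, family of pairs of noise fields
\begin{align}\label{eq:mode}
\operatorname{Re}(ve^{\rmi\xi\cdot q})\,,\quad\operatorname{Im}(ve^{\rmi\xi\cdot q})\,,\qquad v\in\mathbb C^N,\ \xi\in\mathbb Z^N\,.
\end{align}
We use a Fourier noise and a drift $\theta f$, where $f$ is a trigonometric polynomial and $\theta\in[-1,1]$. The mean defect of one step is
\begin{align}\label{eq:defect}
\mc Du:=\mc M\,\rmd u-\rmd\,\E[u\circ\Psi_V]=\E\big[\big(M_V-(D\Psi_V)^\top\big)\,\rmd u(\Psi_V)\big]\,.
\end{align}
Expand the last expression in powers of $V$. Odd Gaussian moments vanish, so for each $J\in\mathbb N$ and smooth $u$,
\begin{align}\label{eq:expand}
\mc Du=\sum_{j=1}^J\sum_{i=0}^jh^j\theta^i\,\mc D_{j,i}u+\mc O(h^{J+1})\quad\text{in }C^1\,,
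\end{align}
uniformly in $\theta$. Each $\mc D_{j,i}$ is a differential operator with trigonometric polynomial coefficients. By Wick's formula, it depends polynomially on the covariance $\sum_l\sigma_l(x)\sigma_l(y)^\top$. It does not depend on the truncation $\chi$.

\begin{lemma}\label{lem:leak}
There are a trigonometric polynomial $f$ and indices $(j,i)$ with the following properties.
\begin{itemize}
\item[(a)] If $(j',i')<(j,i)$ in lexicographic order, then $\mc D_{j',i'}u$ is exact for every Fourier noise and every smooth $u$.
\item[(b)] For some Fourier noise, some trigonometric polynomial $u$ and some $\kappa\in\mathbb Z^N\setminus\{0\}$, the Fourier coefficient of $\mc D_{j,i}u$ at $\kappa$ does not lie in $\mathbb C\kappa$.
\end{itemize}
\end{lemma}
\begin{proof}
There is a field $V$ for which the untruncated formulas \eqref{eq:pair} give $M_V\ne(D\Psi_V)^\top$, and for which any implicit stage system is a contraction. By density we may take $V$ to be a trigonometric polynomial. Then $M_{sV}-(D\Psi_{sV})^\top$ is real analytic in $s\in[-1,1]$, so its Taylor series at $s=0$ is not zero. Hence the expansion of $M_V-(D\Psi_V)^\top$ in powers of $V$ has a first term $E(V)$ that does not vanish identically. The matrix $E(V)(q)$ is a homogeneous polynomial, of some degree $n\ge3$, in the derivatives of $V$ at $q$. For the empty noise, $\mc D_{n,n}u=E(f)\,\rmd u$.

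Suppose that $E(f)\,\rmd u$ were closed for all trigonometric polynomials $f,u$, and hence for all smooth ones. Replacing $u$ by $u^2$ gives $\rmd u\wedge E(f)\,\rmd u=0$. So every covector is an eigenvector, and $E(f)=\rho I$ for a function $\rho$. Then $\rmd\rho\wedge\rmd u=0$ for all $u$, so $\rho$ is constant. We can make $f$ vanish on an open set without changing it near a given point. This forces $E(f)=0$ for all $f$, a contradiction.

Fix $f$ for which $E(f)\,\rmd u$ is not always closed. Let $(j,i)$ be the least pair such that $\mc D_{j,i}u$ fails to be closed for some Fourier noise and some $u$. This gives (b), and it gives (a) with ``closed'' in place of ``exact''.

Let $(j',i')<(j,i)$ and fix $\xi\in\mathbb Z^N$. The Fourier coefficient of $\mc D_{j',i'}e^{\rmi(\kappa-\xi)\cdot q}$ at $\kappa$ is a polynomial $w_\xi(\kappa)$. Closedness gives the polynomial identity $\kappa\wedge w_\xi(\kappa)=0$. Its linear part is $\kappa\wedge w_\xi(0)=0$, so $w_\xi(0)=0$. Thus $\mc D_{j',i'}u$ has mean zero for every character $u$, and hence for every smooth $u$. A closed one-form on $\T^N$ with mean zero is exact.
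\end{proof}

\subsection{A noise that amplifies the defect}
Fix $f$, $(j,i)$, $u$ and $\kappa$ as in Lemma \ref{lem:leak}. Changing the noise changes both the unstable modes and the defect, so we must show that the defect cannot always miss those modes.

\begin{lemma}\label{lem:dynamo}
There are an elliptic Fourier noise and $\gamma_0>0$ such that $\mc T=\mc T_{0,0}$ and $\omega_*=\mc D_{j,i}u$ satisfy $\|\mc T^n\omega_*\|_{C^0}\ge c'e^{\gamma_0n}$ for all $n$.
\end{lemma}
\begin{proof}
For zero drift, the mean pull-back has generator $\frac12\sum_l\mc L_{\sigma_l}^2$, where $\mc L$ denotes the Lie derivative \cite[Sec.~4.9]{Kun90}. With $U=ve^{\rmi\xi\cdot q}$, the pair \eqref{eq:mode} contributes $\frac14(\mc L_U\mc L_{\bar U}+\mc L_{\bar U}\mc L_U)$. Since
\begin{align*}
\mc L_U(we^{\rmi\kappa\cdot q})=\rmi\big[(v\cdot\kappa)w+(v\cdot w)\xi\big]e^{\rmi(\kappa+\xi)\cdot q}\,,
\end{align*}
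this contribution preserves each Fourier mode. On the mode $\kappa$ it acts by the matrix
\begin{align*}
\big(-\tfrac12|v\cdot\kappa|^2+\tfrac\rmi2\,y\cdot\xi\big)I-\rmi\,\xi y^\top\,,\qquad y:=\operatorname{Im}\big((\bar v\cdot\kappa)v\big)\,,\qquad y\cdot\kappa=0\,.
\end{align*}
Summing over the pairs, the generator acts on this mode by
\begin{align}\label{eq:symbol}
S=\big(-\lambda+\tfrac\rmi2\operatorname{tr}\Omega\big)I-\rmi\Omega\,,\qquad\lambda=\tfrac12\sum|v\cdot\kappa|^2\,,\qquad\Omega=\sum\xi y^\top\,.
\end{align}
Because $\Omega\kappa=0$, these matrices induce maps $[S]$ and $[\Omega]$ on $\mathbb C^N/\mathbb C\kappa$.

Any real $y\perp\kappa$ is obtained from $v=\delta\kappa/|\kappa|^2+\rmi y/\delta$, for which $v\cdot\kappa=\delta$. Letting $\xi$ run through the standard basis, we obtain any real matrix $\Omega$ with $\Omega\kappa=0$, while $\lambda=N\delta^2/2$ is as small as we wish. In particular, $[\Omega]$ can be any real endomorphism of a space of dimension $N-1\ge2$. Choose Fourier noises $\mc Q_1,\dots,\mc Q_L$ as follows.
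\begin{itemize}
\item $\mc Q_1$ is the noise in Lemma \ref{lem:leak}(b).
\item $\mc Q_2$ has $\lambda<1$, and its $[\Omega]$ has the eigenvalue $\rmi$. By \eqref{eq:symbol}, $[S]$ then has an eigenvalue of real part $1-\lambda>0$.
\item $\mc Q_3$ consists of the constant coordinate fields.
\item The maps $[\Omega]$ of $\mc Q_4,\dots,\mc Q_L$ span all endomorphisms of the quotient.
\end{itemize}
For $t\in[0,\infty)^L$, take the union of the noises $\sqrt{t_l}\,\mc Q_l$. Its covariance, $\lambda$ and $\Omega$ are linear in $t$. Let $w(t)\in\mathbb C^N/\mathbb C\kappa$ be the class of the Fourier coefficient of $\mc D_{j,i}u$ at $\kappa$. It is a polynomial in $t$, and it is non-zero at $(1,0,\dots,0)$.

The linear map $(z,t)\mapsto zI-[\Omega(t)]$ is onto the space of endomorphisms, and the determinant is an irreducible polynomial. Hence $\det(zI-[\Omega(t)])$ is irreducible in $\mathbb C[z,t]$. By Gauss's lemma, it is irreducible over the field $\mathbb C(t)$ of rational functions. So $[\Omega(t)]$ has no non-trivial invariant subspace over this field, and
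\begin{align*}
\det\big(w(t),\,[\Omega(t)]w(t),\,\dots,\,[\Omega(t)]^{N-2}w(t)\big)
\end{align*}
is a non-zero polynomial. Choose $t\in(0,\infty)^L$ at which it does not vanish, so close to $(0,1,0,\dots,0)$ that $[S]$ has an eigenvalue $\mu$ with $\gamma_0:=\operatorname{Re}\mu>0$. The noise is elliptic because $t_3>0$.

Let $\ell$ be a left eigenvector of $[S]$ for $\mu$. It is also a left eigenvector of $[\Omega]$. Since $w(t)$ is cyclic, $\ell(w(t))\ne0$. Applying $\ell$ to the Fourier coefficient of $\mc T^n\omega_*$ at $\kappa$ gives $e^{n\mu}\ell(w(t))$, which proves the claim.
\end{proof}
The unstable term $-\rmi\Omega$ in \eqref{eq:symbol} is the $\alpha$-effect of mean-field dynamo theory \cite{KR80}.

\subsection{Proof of Theorem \ref{thm:converse}}
Use the noise of Lemma \ref{lem:dynamo} and the drift $\theta f$. The system is elliptic, so the decay of the true gradient follows from \eqref{eq:main1}.

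\emph{Step 1: growth persists under perturbation.} Since $\mc T$ is compact, there is $\gamma\in(0,\gamma_0)$ such that its spectrum avoids the circle of radius $e^\gamma$. Write $\omega=\omega_++\omega_-$ for the spectral decomposition in $C^1$ outside and inside this circle. In a suitable equivalent norm,
\begin{align*}
|\mc T^2\omega_+|\ge\rho_+|\omega_+|\,,\qquad|\mc T^2\omega_-|\le\rho_-|\omega_-|\,,\qquad\rho_-<e^{2\gamma}<\rho_+\,.
\end{align*}
Every operator close enough to $\mc T^2$ preserves the open cone $\mc K=\{|\omega_-|<|\omega_+|\}$, and expands $|\omega_+|$ on $\mc K$ by at least a fixed factor larger than $e^{2\gamma}$. By Lemma \ref{lem:stable}, this applies to $\mc T_{h,\theta}^2$ for small $(h,\theta)$.

By Lemma \ref{lem:dynamo}, $(\omega_*)_+\ne0$, so $\mc T^{2n}\omega_*\in\mc K$ for some $n$. There is therefore a $C^1$-neighbourhood $\mc U$ of $\omega_*$ such that $e^{-\gamma n}\|\mc T^n_{h,\theta}\omega\|_{C^1}$ is unbounded in $n$, for all $\omega\in\mc U$ and all small $(h,\theta)$. By \eqref{eq:LY2} with $\delta=\frac12$, the same is true of the $C^0$ norms. Thus $\mc U$ is disjoint from the linear space
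\begin{align*}
\mc S_{h,\theta}:=\Big\{\omega\in C^1:\ \sup_ne^{-\gamma n}\|\mc T^n_{h,\theta}\omega\|_{C^0}<\infty\Big\}\,.
\end{align*}

\emph{Step 2: some exact form grows.} By \eqref{eq:expand},
\begin{align*}
\omega_{h,\theta}:=h^{-j}\theta^{-i}\Big(\mc Du-\sum_{(j',i')<(j,i)}h^{j'}\theta^{i'}\mc D_{j',i'}u\Big)=\omega_*+\mc O(\theta)+\mc O(h\theta^{-i})\quad\text{in }C^1\,.
\end{align*}
Fix a small $\theta>0$, and then a small $h_0$, so that Step 1 applies and $\omega_{h,\theta}\in\mc U$ for all $0<h\le h_0$.

The operator $\mc M$ is bounded on $C^0$ and commutes with $\mc T_{h,\theta}$, so it preserves $\mc S_{h,\theta}$. Suppose that $\mc S_{h,\theta}$ contained all smooth exact forms. By \eqref{eq:defect} it would contain $\mc Du$. By Lemma \ref{lem:leak}(a) it would then contain $\omega_{h,\theta}$, contrary to Step 1.

Hence the real costs $C$ with $\rmd C\in\mc S_{h,\theta}$ form a proper subspace of $C^\infty(\T^N)$. This subspace is a countable union of closed sets, so it is meagre. There are countably many step sizes, so a residual set of costs avoids all these subspaces. Since $\E p^h_0=\mc T^T_{h,\theta}\,\rmd C$ for integer $T$, the theorem follows.\qed

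\section{Conclusion and future work}\label{sec:conclusion}
For smooth RDEs on the torus that satisfy Assumption \ref{ass} and are driven by fbm with $H\in(\frac13,\frac12]$, long-time means depend smoothly on parameters, and expected symplectic adjoints approximate their gradients uniformly in time. In dimension at least three, no other second-order Runge--Kutta pair converges uniformly in time on this whole class. The following questions are not settled here.
\begin{itemize}
\item \textbf{Unbounded state spaces.} We used compactness in both the smoothing and the coupling arguments. An extension to dissipative equations on $\R^N$ would need weighted versions of Lemmas \ref{lem:small} and \ref{lem:finite}.
\item \textbf{Other Hurst parameters.} For $H>\frac12$, the decoupling inequality does not hold with an exponent independent of the number of consecutive blocks. For $H\le\frac13$, the finite-time estimates need third-level rough paths.
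\item \textbf{Fractional counterexamples.} The equations in Theorem \ref{thm:converse} are Brownian. We do not know whether every non-symplectic pair is also unstable for each fixed $H<\frac12$.
\end{itemize}

\appendix
\section{Estimates on bounded time intervals}\label{app}
Fix $\tau\in\mathbb N$ and $\varrho\in(1/H,3)$. Let $\mathbf Z^h$ be the lift of the piecewise linear interpolation of $Z$ with mesh $h$, and put $\mathbf Z^0=\mathbf Z$. Define
\begin{align*}
\varpi(s,t)=t-s+\|\mathbf Z^h\|^\varrho_{\varrho\text{-var};[s,t]}\,,
\end{align*}
using the homogeneous variation norm. Let $\mc N_\delta$ be one plus the largest number of non-overlapping intervals in $[0,\tau]$ with $\varpi\ge\delta$. We use three known facts.
\begin{itemize}
\item[(F1)] For $C_b^\infty$ vector fields, each derivative of the rough flow is bounded in terms of the fields and the $\varrho$-variation of the driver \cite[Ch.~11]{FV10}.
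\item[(F2)] $\sup_h\E\exp(\lambda\mc N_\delta)<\infty$ for all $\lambda,\delta>0$. This follows from the Weibull tail estimate of \cite{CLL13}, with shape $4H>1$, which is uniform over piecewise linear approximations \cite{FR13,BFRS16}.
\item[(F3)] For $C_b^\infty$ fields and $r<2H-\frac12$, the solutions driven by $\mathbf Z^h$ and $\mathbf Z$ differ on $[0,\tau]$ by $\mc O(h^r)$ in every $L^s$, $s<\infty$. The bound is uniform in the initial point and over bounded families of fields \cite{FR14,BFRS16}.
\end{itemize}

\begin{lemma}\label{lem:finite}
Let $\Psi$ be admissible of order $\nu\ge2$. Fix $m$ and a closed ball $\mc W\subset\R^m$, and let $\|\cdot\|_k$ be the norm of $C^k(\T^N\times\Theta\times\mc W)$. For all $k\in\mathbb N$, $s\in[1,\infty)$ and $0<r<r_0$,
\begin{align*}
\E\|F^h_t-x\|_k^s\le c\,,\qquad\E\|F^h_t-F^0_t\|_k^s\le ch^{rs}\,,
\end{align*}
uniformly in $h$ and in grid times $t\le\tau$. For a second-order Runge--Kutta pair, the matrices \eqref{eq:B}, formed with the driver $Z+w\cdot e$, also satisfy $\sup_t\E\|B^h_t-B^0_t\|^s_k\to0$ as $h\to0$.
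\end{lemma}
\begin{proof}
Treat $(\theta,w)$ as constant state variables. Let $\Psi_{i,j}$ be the numerical map from time $ih$ to time $jh$, and let $\Phi_{i,j}$ be the exact flow driven by the piecewise linear interpolation of $Z+w\cdot e$. This is a rough flow with fields $(f,\sigma,w_1\sigma,\dots,w_m\sigma)$, driven by the interpolation of $(t,Z,e_1,\dots,e_m)$. By (F1), its derivatives are bounded on intervals with $\varpi\le1$.

Put $s_l=h+|Z_{(l+1)h}-Z_{lh}|$. Each $w$-derivative of a step contributes a factor $\mc O(h)$, so admissibility gives
\begin{align*}
\|\Psi_{l,l+1}-\Phi_{l,l+1}\|_k\le ce^{cs_l}s_l^{\nu+1}\,.
\end{align*}
We insert this into the identity
\begin{align}\label{eq:fan}
\Psi_{i,j}-\Phi_{i,j}=\sum_{l=i}^{j-1}\big(\Phi_{l+1,j}\circ\Psi_{l,l+1}-\Phi_{l+1,j}\circ\Phi_{l,l+1}\big)\circ\Psi_{i,l}\,.
\end{align}
Call a grid interval \emph{short} if $\varpi\le\delta$ on it, where $\delta\le1$. On a short interval, $\sum_ls_l^3\le c\delta$ because $\varrho<3$. By \eqref{eq:fan}, the errors $\epsilon_j=\|\Psi_{i,j}-\Phi_{i,j}\|_k$ satisfy
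\begin{align*}
\epsilon_j\le c\delta\big(1+\max_{l<j}\epsilon_l\big)^k\,.
\end{align*}
For small $\delta$, induction gives $\epsilon_j\le1$. The derivatives of $\Psi_{i,j}$ up to order $k$ are therefore bounded on short intervals.

Split any grid interval by taking alternately a maximal short interval, possibly empty, and a single step. Each complete pair has $\varpi>\delta$, so there are at most $2\mc N_\delta$ pieces. A step whose increment exceeds $n\delta^{1/\varrho}$ contains $n$ non-overlapping intervals with $\varpi\ge\delta$. Hence the sum of $s_l$ over the single steps is at most $c\mc N_\delta$. The derivatives of a single step are bounded by $ce^{cs_l}$. By the chain rule, all $\Psi_{i,j}$ and $\Phi_{i,j}$ have derivatives up to order $k$ bounded by $e^{c\mc N_\delta}$. The same holds for $F^0_t$ by (F1). Since $k$ is arbitrary, (F2) proves the first estimate.

Using these bounds in \eqref{eq:fan} on the whole interval gives
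\begin{align*}
\|\Psi_{0,j}-\Phi_{0,j}\|_k\le e^{c\mc N_\delta}\sum_ls_l^{\nu+1}\,,
\end{align*}
which is $\mc O(h^{(\nu+1)H-1})$ in every $L^s$. Next, let $r<r'<r_0$. By (F3), $\Phi_{0,j}-F^0_{jh}$ is $\mc O(h^{r'})$ in every $L^s$ at $w=0$, uniformly in $(x,\theta)$. The Cameron--Martin theorem and H\"older's inequality extend this uniformly to $w\in\mc W$. The same rate therefore holds for the $L^2$ norm in $(x,\theta,w)$. For any $\epsilon\in(0,1)$ and large $k'$ we have $\|u\|_k\le c\|u\|_{L^2}^{1-\epsilon}\|u\|_{k'}^\epsilon$. Together with the derivative bounds, this proves the second estimate.

Finally, let $A_{i,j}=\p_q\Psi_{i,j}$, and let $B_{i,j}$ be the product of the adjoint matrices of the steps $i,\dots,j-1$. For a second-order pair, $D_l:=B_{l,l+1}-A_{l,l+1}^\top$ satisfies $\|D_l\|_k\le ce^{cs_l}s_l^3$. Moreover,
\begin{align*}
B_{i,j}-A_{i,j}^\top=\sum_{l=i}^{j-1}B_{i,l}\,(D_l\circ\Psi_{i,l})\,(A_{l+1,j}^\top\circ\Psi_{i,l+1})\,.
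\end{align*}
On short intervals, the discrete Gronwall inequality gives $\|B_{i,j}\|_k\le c$. Multiplying over the pieces gives $\|B_{0,l}\|_k\le e^{c\mc N_\delta}$ for all $l$. The same identity on the whole interval then gives $\|B_{0,j}-A_{0,j}^\top\|_k\le e^{c\mc N_\delta}\sum_ls_l^3$, which is $\mc O(h^{3H-1})$ in every $L^s$. The last assertion now follows from the second estimate, applied with $k+1$ in place of $k$.
\end{proof}

\begin{thebibliography}{LWCD20}
\bibitem[AK98]{AK98} V.~I. Arnold and B.~A. Khesin. \emph{Topological Methods in Hydrodynamics}. Springer, 1998.
\bibitem[BFRS16]{BFRS16} C.~Bayer, P.~K. Friz, S.~Riedel and J.~Schoenmakers. From rough path estimates to multilevel Monte Carlo. \emph{SIAM J. Numer. Anal.}, 54, 2016.
\bibitem[CDP15]{CDP15} W.-K. Chen, N.~Dafnis and G.~Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.}, 280, 2015.
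\bibitem[CLL13]{CLL13} T.~Cass, C.~Litterer and T.~Lyons. Integrability and tail estimates for Gaussian rough differential equations. \emph{Ann. Probab.}, 41, 2013.
\bibitem[CPT14]{CPT14} S.~Cohen, F.~Panloup and S.~Tindel. Approximation of stationary solutions to SDEs driven by multiplicative fractional noise. \emph{Stochastic Process. Appl.}, 124, 2014.
\bibitem[DPT19]{DPT19} A.~Deya, F.~Panloup and S.~Tindel. Rate of convergence to equilibrium of fractional driven stochastic differential equations with rough multiplicative noise. \emph{Ann. Probab.}, 47, 2019.
\bibitem[EHL04]{EHL04} G.~L. Eyink, T.~W.~N. Haine and D.~J. Lea. Ruelle's linear response formula, ensemble adjoint schemes and L\'evy flights. \emph{Nonlinearity}, 17, 2004.
\bibitem[FH20]{FH20} P.~K. Friz and M.~Hairer. \emph{A Course on Rough Paths}. Springer, second edition, 2020.
\bibitem[FR13]{FR13} P.~K. Friz and S.~Riedel. Integrability of (non-)linear rough differential equations and integrals. \emph{Stoch. Anal. Appl.}, 31, 2013.
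\bibitem[FR14]{FR14} P.~K. Friz and S.~Riedel. Convergence rates for the full Gaussian rough paths. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 50, 2014.
\bibitem[FS13]{FS13} P.~K. Friz and A.~Shekhar. Doob--Meyer for rough paths. \emph{Bull. Inst. Math. Acad. Sin.}, 8, 2013.
\bibitem[FV10]{FV10} P.~K. Friz and N.~B. Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.
\bibitem[Hag00]{Hag00} W.~W. Hager. Runge--Kutta methods in optimal control and the transformed adjoint system. \emph{Numer. Math.}, 87, 2000.
\bibitem[HL26]{HL26} R.~Hu and M.~Leok. Rough variational principles and applications to adjoint systems. arXiv:2609.06337, 2026.
\bibitem[HM06]{HM06} M.~Hairer and J.~C. Mattingly. Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing. \emph{Ann. of Math.}, 164, 2006.
\bibitem[HM10]{HM10} M.~Hairer and A.~J. Majda. A simple framework to justify linear response theory. \emph{Nonlinearity}, 23, 2010.
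\bibitem[HP13]{HP13} M.~Hairer and N.~S. Pillai. Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. \emph{Ann. Probab.}, 41, 2013.
\bibitem[Kaz68]{Kaz68} A.~P. Kazantsev. Enhancement of a magnetic field by a conducting fluid. \emph{Sov. Phys. JETP}, 26, 1968.
\bibitem[KFLL21]{KFLL21} P.~Kidger, J.~Foster, X.~Li and T.~Lyons. Efficient and accurate gradients for neural SDEs. arXiv:2105.13493, 2021.
\bibitem[KL99]{KL99} G.~Keller and C.~Liverani. Stability of the spectrum for transfer operators. \emph{Ann. Scuola Norm. Sup. Pisa}, 28, 1999.
\bibitem[KLS82]{KLS82} A.~Klein, L.~J. Landau and D.~S. Shucker. Decoupling inequalities for stationary Gaussian processes. \emph{Ann. Probab.}, 10, 1982.
\bibitem[KR80]{KR80} F.~Krause and K.-H. R\"adler. \emph{Mean-Field Magnetohydrodynamics and Dynamo Theory}. Pergamon, 1980.
\bibitem[Kun90]{Kun90} H.~Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.
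\bibitem[LWCD20]{LWCD20} X.~Li, T.-K.~L. Wong, R.~T.~Q. Chen and D.~Duvenaud. Scalable gradients for stochastic differential equations. arXiv:2001.01328, 2020.
\bibitem[Ni25]{Ni25} A.~Ni. Adjoint path-kernel method for backpropagation and data assimilation in unstable diffusions. arXiv:2507.21497, 2025.
\bibitem[OE16]{OE16} I.~V. Ovchinnikov and T.~A. En{\ss}lin. Kinematic dynamo, supersymmetry breaking, and chaos. \emph{Phys. Rev. D}, 93, 2016.
\bibitem[Shi17]{Shi17} A.~Shirikyan. Controllability implies mixing I. Convergence in the total variation metric. \emph{Russian Math. Surveys}, 72, 2017.
\bibitem[SS16]{SS16} J.~M. Sanz-Serna. Symplectic Runge--Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more. \emph{SIAM Rev.}, 58, 2016.
\bibitem[Tal90]{Tal90} D.~Talay. Second-order discretization schemes of stochastic differential systems for the computation of the invariant law. \emph{Stochastics Stochastics Rep.}, 29, 1990.
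\bibitem[TSL24]{TSL24} B.~K. Tran, B.~S. Southworth and M.~Leok. On properties of adjoint systems for evolutionary PDEs. arXiv:2404.02320, 2024.
\end{thebibliography}

\end{document}
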